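# Conditional Distribution Estimation on Manifolds with a Random Linear Covariate: Minimax Rates without the Regression Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Known minimax rates for conditional distribution estimation under the Wasserstein metric contain a nonparametric regression term, which dominates when the covariate dimension is large. We ask whether this term survives when the covariate is a generic measurement of the data. Let $Y\in\mathbb R^D$ have an $\alpha$-smooth density, bounded away from zero, on an unknown closed $\beta$-smooth manifold of dimension $d<D$ and reach bounded below, where $\beta\ge(\alpha\vee1)+1$. Let $X=AY$, where $A$ is a known, uniformly random projection of rank $1\le k<d$. Averaged over $A$ and $X$, the minimax $W_1$ error for the law of $Y$ given $X$ is, up to logarithms, $n^{-(\alpha+1)/(2\alpha+d)}$ if $k\le d-2$ and $n^{-(\alpha+1/2)/(2\alpha+d)}$ if $k=d-1$. The first is the rate of unconditional estimation. For each fixed $A$, by contrast, the minimax error is at least of the regression order $n^{-\alpha/(2\alpha+k)}$. The rates are attained by projecting one unconditional diffusion model onto the model class and then conditioning, a procedure not claimed to be computationally efficient. The main tool is a stability theorem: among compactly supported $d$-regular measures, exact conditioning on $k\le d-2$ random linear measurements is on average Lipschitz from $W_2$ to $W_1$, up to logarithms.

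## 1 Introduction

A conditional generative model is asked to reproduce the law of a response $Y$ for each value of a covariate $X$. Tang, Lin and Yang [18] study this task when the conditional law lives on a $d_Y$-dimensional manifold that moves smoothly with a $d_X$-dimensional covariate. For conditional densities of smoothness $\alpha$ in both variables, they show that a conditional diffusion model has average $W_1$ error
$$\widetilde{\mathcal O}\Big(n^{-\frac{\alpha}{2\alpha+d_X}}\ \vee\ n^{-\frac{\alpha+1}{2\alpha+d_X+d_Y}}\Big).\tag{1}$$
Matching lower bounds appear in [21]. The second term is the cost of learning the joint law. The first is a regression rate, interpreted in [18] as the cost of learning how $Y$ depends on $X$. It dominates whenever $d_Y<2+d_X/\alpha$.

Perhaps the simplest source of covariate-dependent manifolds is measurement. If $Y$ lies on a manifold $\mathcal M$ and $X=AY$, then given $X=x$ the response lies on the section $\mathcal M\cap\{Ay=x\}$. In this example, the perturbations that force the regression term are essentially constant along the sections. They are therefore built with knowledge of $A$. This suggests a question: *is the regression term a cost of conditioning, or only a cost of alignment between the distribution and the covariate?*

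We answer it by fixing the distribution first and drawing $A$ at random, so that $d_X=k$ and $d_Y=d-k\ge1$. Our findings are as follows.

- For smooth densities bounded below on an unknown smooth closed manifold (Assumption B), the regression term disappears from the risk averaged over $A$. When $d_Y\ge2$, the conditional laws can be learned as fast as the unconditional law, up to logarithms. No regularity of the sections is assumed.
- When $d_Y=1$, conditioning costs exactly half a derivative in this class: $\alpha+1$ is replaced by $\alpha+\frac12$ in the numerator of the exponent. This rate is still polynomially faster than (1).
- For compactly supported measures of dimension $d$, possibly fractal (Assumption A), exact conditioning on a random linear covariate is on average Hölder continuous from $W_2$ to $W_1$. Up to logarithms, the exponent is $\min\{1,(d-k)/2\}$.

**Other related works.** The closest statistical results are [18, 21]; see also [7] for the Euclidean case. All of them treat a fixed covariate. Unconditional rates on unknown manifolds are due to [5, 19], and diffusion models attain them in $W_1$ [20], building on [14].

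Closeness of joint laws does not in general control conditional laws [4]. Positive results for a fixed splitting of the coordinates use regularity of the kernels or densities [1, 3]. Stability of posteriors with respect to the prior [8, 17] rests on a regular likelihood, which an exact measurement does not have. Posterior sampling with a misspecified prior is analyzed in [9] when there are enough random measurements to recover the signal. Our regime is the opposite one.

We borrow several classical ideas. The identity between averaged $L^2$ norms of projections and Riesz energies comes from the projection theorems of Marstrand, Kaufman and Mattila [10, 11, 12]; see also [15]. The half-derivative gain of the flat X-ray transform is standard [13]. Multiscale bounds on $W_1$ go back at least to [6, 22], and our lower bounds adapt Assouad's method [2]. To our knowledge, the stability theorems and rates below are new.

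## 2 Random Linear Covariates and a Diffusion-Based Estimator

This section defines the loss, the metric in which diffusion models are accurate, and the estimator.

### 2.1 Conditional distributions given a linear covariate

Let $A$ be a $k\times D$ matrix with orthonormal rows. We write $\mathbb E_A$ for expectation under the uniform (Haar) law on such matrices, independent of the data. Conditional laws depend only on the row space, so a Gaussian matrix would give the same results. For $Y\sim\mu$, let $\mu_{A,x}$ be the law of $Y$ given $AY=x$.

An estimator maps an i.i.d. sample $Y_1,\dots,Y_n\sim\mu$, the matrix $A$ and a value $x$ to a probability measure $\widehat\mu_{A,x}$. As in [18], its loss is
$$\mathcal L_A(\widehat\mu,\mu)=\mathbb E_{x\sim A_\#\mu}\big[W_1(\widehat\mu_{A,x},\mu_{A,x})\big].$$
For a probability measure $\nu$ on a given ball, $\mathcal L_A(\nu,\mu)$ is defined using the conditional laws of $\nu$. Any jointly measurable version supported in that ball may be used.

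### 2.2 A distance across noise levels

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2I_D)$ density, and put $\mu^\sigma=\mu*\varphi_\sigma$ and $\mu^0=\mu$. With $d_{\rm H}^2(p,q)=\int(\sqrt p-\sqrt q)^2$, define
$$\mathfrak h(\mu,\nu)=\sup_{0<\sigma\le1}\ \sigma\, d_{\rm H}(\mu^\sigma,\nu^\sigma).$$
Convexity of relative entropy gives $d_{\rm H}^2(\mu^\sigma,\nu^\sigma)\le \mathrm{KL}(\mu^\sigma\|\nu^\sigma)\le W_2^2(\mu,\nu)/(2\sigma^2)$. Hence $\mathfrak h\le W_2$.

### 2.3 The estimator

Train the diffusion model of [18] on $Y_1,\dots,Y_n$ with no covariate and unit drift coefficient. The forward process is $\mathrm dY_t=-Y_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$, with marginals $p_t$. A ReLU network $\widehat S$ is fitted by score matching on $[\tau,T]$. The backward process is
$$\mathrm dY^\dagger_s=\big[Y^\dagger_s+2\widehat S(Y^\dagger_s,T-s)\big]\mathrm ds+\sqrt2\,\mathrm dB_s,\qquad Y_0^\dagger\sim\mathcal N(0,I_D).$$
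Put $\sigma(t)=(e^{2t}-1)^{1/2}$. Then $e^tY_t\sim\mu^{\sigma(t)}$, and the law $\widehat q_{\sigma(t)}$ of $e^tY^\dagger_{T-t}$ estimates it.

Let $\mathcal P$ be the model class of Section 3.2, and fix a countable $W_2$-dense subset of it. Let $\widehat\mu$ be the first element of this subset that comes within $1/n$ of the infimum of
$$\nu\mapsto\sup_{\sigma(\tau)\le\sigma\le1}\sigma\,d_{\rm H}(\nu^\sigma,\widehat q_\sigma).\tag{2}$$
Our estimator is the conditional law $\widehat\mu_{A,x}$ of $\widehat\mu$. The measure $\widehat\mu$ does not depend on $A$ or $k$.

## 3 Main Theoretical Results

Throughout, $k\ge1$ is an integer, and
$$m=d-k>0,\qquad \gamma=\min\{1,m/2\}.$$
Constants $c,C$ depend only on $k,d,D,L,\alpha,\beta$. The notation $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hides powers of $\log n$. For integer $\alpha$, $C^\alpha$ means $C^{\alpha-1,1}$.

### 3.1 Stability of conditioning without smoothness

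Here $d\in(k,D]$ may be any real number, and $L\ge1$.

**Assumption A** ($d$-regularity). The probability measure $\mu$ is supported in $\mathbb B(0,L)$. For every $0<r\le1$, each ball of radius $r$ has mass at most $Lr^d$, and the support can be covered by $Lr^{-d}$ such balls.

**Theorem 1** (Stability of generic conditioning). *Suppose $\mu$ and $\nu$ both satisfy Assumption A, and $\mathfrak h(\mu,\nu)\le w\le1/2$. Then*
$$\mathbb E_A\,\mathcal L_A(\nu,\mu)\le C\,w^{\gamma}\log^3(1/w).$$
*In particular, this holds if $W_2(\mu,\nu)\le w\le 1/2$.*

**Remark 1.** The measures may be mutually singular, and the measurement is exact. The same bound holds if $AY$ is observed through any known noisy channel, with a constant independent of the channel (Appendix A.1).

### 3.2 Smooth distributions on unknown manifolds

Now let $d<D$ be an integer, $\alpha>0$ and $\beta\ge(\alpha\vee1)+1$. This is the smoothness condition of [18, Theorem 2].

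**Assumption B** (the class $\mathcal P$). The support $\mathcal M\subset\mathbb B(0,L)$ of $\mu$ is a compact $d$-dimensional submanifold without boundary, with reach at least $1/L$. Near each of its points, $\mathcal M$ is a graph over the tangent disc of radius $1/(4L)$, of a function with $C^\beta$ norm at most $L$. The density of $\mu$ with respect to volume lies in $[1/L,L]$, and has $C^\alpha$ norm at most $L$ in these coordinates.

Assumption B implies Assumption A with a larger constant. When the sections are curves, smoothness improves Theorem 1.

**Theorem 2** (One-dimensional sections). *Let $k=d-1$, $\mu,\nu\in\mathcal P$ and $\mathfrak h(\mu,\nu)\le w\le1/2$. Then*
$$\mathbb E_A\,\mathcal L_A(\nu,\mu)\le C\,w^{\frac{\alpha+1/2}{\alpha+1}}\log^2(1/w).$$

**Theorem 3** (Minimax rates). *Let $1\le k<d<D$.*

(i) *The estimator of Section 2.3, tuned as in Appendix D.1, satisfies*
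$$\sup_{\mu\in\mathcal P}\ \mathbb E\,\mathbb E_A\,\mathcal L_A(\widehat\mu,\mu)=\widetilde{\mathcal O}\Big(n^{-\frac{\alpha+\gamma}{2\alpha+d}}\Big).$$

(ii) *If $L\ge L_0(d,D,\alpha,\beta)$ and $n$ is large, every estimator satisfies*
$$\sup_{\mu\in\mathcal P}\ \mathbb E\,\mathbb E_A\,\mathcal L_A(\widehat\mu,\mu)\ge c\,n^{-\frac{\alpha+\gamma}{2\alpha+d}}.$$

(iii) *Under the conditions of* (ii)*, for each fixed $A$, every estimator satisfies*
$$\sup_{\mu\in\mathcal P}\ \mathbb E\,\mathcal L_A(\widehat\mu,\mu)\ge c\Big(n^{-\frac{\alpha}{2\alpha+k}}\vee n^{-\frac{\alpha+1}{2\alpha+d}}\Big).$$

**Remark 2.** The bound in (iii) is the rate (1). The rate in (i) is polynomially faster exactly when $d_Y<2+d_X/\alpha$, which is the whole regime where the regression term strictly dominates. For example, take $\alpha=1$, $d=10$ and $k=8$. The worst-case error for a fixed covariate is at least of order $n^{-1/10}$, whereas the averaged minimax error is $\widetilde\Theta(n^{-1/6})$. The phase transition of [18, Remark 3] moves to $d_Y=2$, whatever $\alpha$ and $d_X$ are.

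**Remark 3.** For each fixed $\mu\in\mathcal P$, the faster rate holds for almost every individual $A$. Use only the first $2^j$ observations when $2^j\le n<2^{j+1}$, and let $r_j$ be the bound in (i) for sample size $2^j$. The series $\sum_j\mathbb E\,\mathcal L_A/(j^2r_j)$ has finite mean over $A$, so its terms are bounded for almost every $A$. Every covariate thus has hard distributions, but each distribution has only a null set of hard covariates.

**Remark 4.** The theory of [18, 21] requires every section to be a smooth $d_Y$-dimensional manifold. This fails here for almost every $A$. The first row of $A$ almost surely has a unique maximizer on $\mathcal M$, and the section through it is a single point.

**Remark 5.** For integer $d<D$ and large $L$, the powers of $w$ in Theorems 1 and 2 cannot be increased. A larger power would improve (i) and contradict (ii); for Theorem 1, take $\alpha$ small.

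### 3.3 Proof highlights

The exponent has a simple explanation. A generic section crosses about $\varepsilon^{-m}$ cells of side $\varepsilon$. Density errors in these cells cancel like random signs, which gains a factor $\varepsilon^{m/2}$. Local transport already gains a factor $\varepsilon$, and the loss is governed by the larger of the two.

The proof first makes the loss linear. For a compactly supported finite signed measure $\lambda$, set
$$\|\lambda\|_A=\sup_\psi\int\psi(Ay,y)\,\mathrm d\lambda(y).$$
The supremum is over Borel $\psi$ with $|\psi|\le1$ that are $1$-Lipschitz in the second argument. They may be arbitrarily rough in the first.

**Lemma 1** (Linearization). *If $\mu,\nu$ are probability measures on $\mathbb B(0,L)$, then $\mathcal L_A(\nu,\mu)\le2L\|\mu-\nu\|_A$.*

We then expand $\psi$ in localized functions of $y$. This reduces the problem to projections of localized pieces of $\mu-\nu$, whose mean squared $L^2$ norms are Riesz energies. The energies are bounded by the next lemma. We write $\bar w=w\log(1/w)$.

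**Lemma 2** (Sobolev test functions). *Let $\mathfrak h(\mu,\nu)\le w\le1/2$ and $\zeta\in C^1_c(\mathbb R^D)$. Suppose that $\int(\zeta^2+|\nabla\zeta|^2)\,\mathrm d(\mu^s+\nu^s)\le K^2$ for all $0<s\le2$. Then $|\int\zeta\,\mathrm d(\mu-\nu)|\le CK\bar w$.*

This suffices for Theorem 1. Theorem 2 needs more, because a global $L^2$ estimate overweights the places where the sections degenerate. We treat those places separately, according to how degenerate they are.

**Lemma 3** (Half a derivative near critical points). *Let $k=d-1$. Let $\Phi(u)=(u,F(u))$, where $F:\mathbb R^d\to\mathbb R^{D-d}$ has $C^2$ norm at most $K$. Let $\vartheta_A(u)$ be the smallest singular value of the $k\times d$ matrix $A\nabla\Phi(u)$. Let $\delta\le1$ be dyadic, and let $b_A$ be a measurable family of $\delta^{-1}$-Lipschitz functions with $|b_A|\le1$, vanishing where $\vartheta_A>K\delta$. Then, for $Z\in H^1(\mathbb R^d)$ supported in $\mathbb B(0,K)$,*
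$$\mathbb E_A\big\|\Phi_\#(b_A\,\partial_iZ\,\mathrm du)\big\|_A\le C_K\,\delta\,\|Z\|_2^{1/2}\|\nabla Z\|_2^{1/2}.$$

The factor $\delta$ exactly offsets the factor $1/\delta$ by which a displacement of the manifold is amplified along a nearly tangent section.

## 4 Conclusion

For smooth data on a closed manifold and a random linear covariate of rank $k<d$, the regression term in (1) reflects alignment between the distribution and the covariate. Without that alignment, conditioning is free up to logarithms on sections of dimension at least two, and costs half a derivative on curves.

Our results do not cover $k\ge d$ or structured measurements such as coordinate masks. We have not optimized the logarithms. We also do not know whether conditional score matching attains these rates without the projection step (2).

## Appendix A. Basic Tools

### A.1 Proof of Lemma 1

Choose Kantorovich potentials $\psi(x,\cdot)$ for the pairs $(\mu_{A,x},\nu_{A,x})$, measurably in $x$. Normalize them so that $\int\psi(x,y)\,\mathrm d\nu_{A,x}(y)=0$. They are bounded by $2L$ on the ball, and we extend them by composing with the projection onto the ball. Then
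$$\int\psi(Ay,y)\,\mathrm d\mu=\mathcal L_A(\nu,\mu),\qquad\int\psi(Ay,y)\,\mathrm d\nu=0.$$
Dividing $\psi$ by $2L$ proves the lemma. ∎

For a noisy observation $X'$ of $AY$, choose potentials $\psi'(x',\cdot)$ in the same way and use $\psi(x,y)=\mathbb E[\psi'(X',y)\mid AY=x]$. This gives the extension in Remark 1.

The supremum defining $\|\lambda\|_A$ may be restricted to smooth $\psi$. To see this, mollify in $y$, and then apply Lusin's theorem and a partition of unity in $x$. In particular, $\|\lambda\|_A$ is lower semicontinuous in $A$, hence measurable.

### A.2 A multiscale expansion

For dyadic $\ell$, let $\{\pi_{\ell,z}\}_{z\in\ell\mathbb Z^N}$ be a smooth partition of unity of $\mathbb R^N$, obtained by translating and dilating one bump. Put $h_\ell=\sum_zh(z)\pi_{\ell,z}$. Then
$$h_\ell-h_{2\ell}=\sum_{z,z'}\big(h(z)-h(z')\big)\,\pi_{\ell,z}\,\pi_{2\ell,z'}.$$
Denote the nonzero products $\pi_{\ell,z}\pi_{2\ell,z'}$ by $\chi_Q$, $Q\in\mathcal Q_\ell$. Their supports have diameter at most $C\ell$ and bounded overlap. Moreover, $0\le\chi_Q\le1$ and $|\nabla\chi_Q|\le C/\ell$.

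If $|h|\le1$ and $h$ is $C/\delta$-Lipschitz, with $\delta$ dyadic, telescoping from $h_\delta$ gives the uniformly convergent expansion
$$h=\sum_{\ell\le\delta}\ \sum_{Q\in\mathcal Q_\ell}c_Q\chi_Q,\qquad|c_Q|\le C\ell/\delta.\tag{3}$$
Each $c_Q$ is a linear combination of at most two values of $h$, taken within distance $C\ell$ of $\operatorname{supp}\chi_Q$.

### A.3 The energy identity

Let $\mathcal I_k(\lambda)=\iint|y-y'|^{-k}\,\mathrm d\lambda(y)\,\mathrm d\lambda(y')$. Suppose $k<D$, and $\lambda$ is a compactly supported signed measure with $\mathcal I_k(|\lambda|)<\infty$. Then $A_\#\lambda$ has an $L^2$ density for almost every $A$, and
$$\mathbb E_A\|A_\#\lambda\|_2^2=c_1\,\mathcal I_k(\lambda)=c_2\int_0^\infty\sigma^{D-k}\,\|\lambda*\varphi_\sigma\|_2^2\,\frac{\mathrm d\sigma}\sigma.\tag{4}$$
This is classical [12, Chapters 3–5]. By Plancherel's theorem and polar coordinates, all three quantities are constant multiples of $\int|\widehat\lambda(\xi)|^2|\xi|^{k-D}\mathrm d\xi$.

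### A.4 Proof of Lemma 2

Let $\xi\sim\mathcal N(0,I_D)$, and define
$$\Omega(\sigma)^2=\int\mathbb E|\zeta(y+\sigma\xi)-\zeta(y)|^2\,\mathrm d(\mu+\nu)(y).$$
Integrate $\nabla\zeta$ along the segment and use $|z|^2\varphi_1(z)\le C\varphi_2(z)$. This gives $\Omega(\sigma)\le CK\sigma$ for $\sigma\le1$.

Put $\Theta(\sigma)=\int\zeta\,\mathrm d(\mu^\sigma-\nu^\sigma)$. We use the inequality
$$\Big|\int g\,\mathrm d(P-P')\Big|\le\sqrt2\,d_{\rm H}(P,P')\,\|g\|_{L^2(P+P')}.$$
It gives $|\Theta(1)|\le CKw$. Since $\varphi_{2\sigma}=\varphi_\sigma*\varphi_{\sqrt3\sigma}$, it also gives, for $\sigma\le1/2$,
$$|\Theta(\sigma)-\Theta(2\sigma)|=\Big|\int(\zeta-\zeta*\varphi_{\sqrt3\sigma})\,\mathrm d(\mu^\sigma-\nu^\sigma)\Big|\le\frac{Cw}{\sigma}\big(\Omega(\sigma)+\Omega(2\sigma)\big)\le CKw.$$
Finally, $|\Theta(0)-\Theta(\sigma)|\le\sqrt2\,\Omega(\sigma)\le CK\sigma$. Summing over dyadic $\sigma$ between $w$ and $1$ proves the lemma. ∎

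## Appendix B. Proof of Theorem 1

Let $\lambda=\mu-\nu$. The upper mass bound and $d>k$ give $\mathcal I_k(|\lambda|)<\infty$.

**Step 1: reduction to energies.** Apply (3) with $\delta=1$ to $\psi(x,\cdot)$ for each $x$. The coefficients are bounded Borel functions of $x$, so
$$\|\lambda\|_A\le C\sum_{\ell\le1}\ell\sum_{Q\in\mathcal Q_\ell}\|A_\#(\chi_Q\lambda)\|_1.$$
Each projected measure is supported in a set of volume at most $C\ell^k$. At most $C\ell^{-d}$ of them are nonzero. By Cauchy–Schwarz and (4),
$$\mathbb E_A\|\lambda\|_A\le C\sum_{\ell\le1}\ell^{\,1-m/2}\,\mathcal E_\ell^{1/2},\qquad\mathcal E_\ell=\sum_{Q\in\mathcal Q_\ell}\mathcal I_k(\chi_Q\lambda).\tag{5}$$

**Step 2: the energies.** Fix $\ell$ and $\sigma$, and put $r=\sigma\wedge\ell$. By duality,
$$N_\sigma:=\Big(\sum_Q\|(\chi_Q\lambda)*\varphi_\sigma\|_2^2\Big)^{1/2}=\sup\int\zeta\,\mathrm d\lambda.$$
The supremum is over finite sums $\zeta=\sum_Q\chi_Q\,(\varphi_\sigma*e_Q)$ with $\sum_Q\|e_Q\|_2^2\le1$. We claim that, for all $s\ge0$,
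$$\int(\zeta^2+r^2|\nabla\zeta|^2)\,\mathrm d(\mu^s+\nu^s)\le C\sigma^{-D}r^d.\tag{6}$$
Note that $\mu^s$ and $\nu^s$ inherit the upper mass bound.

- If $\sigma\le\ell$, bounded overlap and Jensen's inequality bound the integrand by $C\sum_Q\varphi_{2\sigma}*e_Q^2$. The mass bound gives $\|(\mu^s+\nu^s)*\varphi_{2\sigma}\|_\infty\le C\sigma^{d-D}$, and (6) follows.
- If $\sigma>\ell$, the integrand is at most $C\sigma^{-D}\sum_Q\|e_Q\|_2^2\,\mathbf 1_{\operatorname{supp}\chi_Q}$. Each support has mass at most $C\ell^d$, and (6) follows again.

Use (6) once with Cauchy–Schwarz at $s=0$, and once with Lemma 2. This yields
$$N_\sigma^2\le C\sigma^{-D}r^d\,(1\wedge\bar w/r)^2.$$
By (4),
$$\mathcal E_\ell\le C\int_0^\ell\sigma^m(1\wedge\bar w/\sigma)^2\,\frac{\mathrm d\sigma}\sigma+C\ell^m(1\wedge\bar w/\ell)^2.$$

**Step 3: summation.** For $\ell\le\bar w$ we have $\mathcal E_\ell\le C\ell^m$, so these scales contribute at most $C\bar w$ to (5). For $\ell>\bar w$,
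$$\mathcal E_\ell\le C\begin{cases}\bar w^m,&m<2,\\ \bar w^2\log(1/w),&m=2,\\ \bar w^2\ell^{m-2},&m>2.\end{cases}$$
The respective contributions to (5) are at most $C\bar w^{m/2}$, $C\bar w\log^{3/2}(1/w)$ and $C\bar w\log(1/w)$. Lemma 1 completes the proof. ∎

## Appendix C. Proof of Theorem 2

In this appendix $k=d-1$. Since the law of $A$ is rotation invariant, we may use any orthonormal coordinates.

### C.1 Proof of Lemma 3

**Small singular values.** For each $u$,
$$\mathbb P_A\big(\vartheta_A(u)\le t\big)\le Ct^2.\tag{7}$$
To see this, let $P$ be an orthonormal basis matrix for the range of $\nabla\Phi(u)$. The singular values of $\nabla\Phi$ are at least one, so $\vartheta_A(u)\ge s_{\min}(AP)$.

A standard Gaussian $k\times D$ matrix factors as $G=RA$, with $R=(GG^\top)^{1/2}$ independent of $A$. We have $s_{\min}(GP)\le\|R\|\,s_{\min}(AP)$. So it suffices to prove (7) for the Gaussian $k\times d$ matrix $GP$. Its smallest singular value is at least $k^{-1/2}$ times the least distance from a row to the span of the others. Each such distance is the norm of a two-dimensional standard Gaussian vector, which proves (7).

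**Energies.** We claim that, at every scale $\ell$,
$$\sum_{Q\in\mathcal Q_\ell}\mathcal I_k\big(\Phi_\#(\chi_Q\partial_iZ)\big)\le C\|Z\|_2\|\nabla Z\|_2.\tag{8}$$
The kernel $|\Phi(u)-\Phi(u')|^{-k}$ is at most $|u-u'|^{1-d}$. Its mixed derivative in $u_i,u_i'$ is at most $C|u-u'|^{-1-d}$ in absolute value. Schur's test gives
$$\mathcal I_k(\Phi_\#h)\le C\ell\|h\|_2^2\quad\text{if }\operatorname{diam}\operatorname{supp}h\le C\ell.\tag{9}$$
Next, split the kernel smoothly at distance $s$, and integrate the far part by parts in both variables. Schur's test then gives, for compactly supported $h\in H^1$,
$$\mathcal I_k(\Phi_\#\partial_ih)\le C\big(s\|\nabla h\|_2^2+s^{-1}\|h\|_2^2\big).\tag{10}$$

Take $s=\|Z\|_2/\|\nabla Z\|_2$. If $\ell\le s$, then (8) follows from (9). If $\ell>s$, write $\chi_Q\partial_iZ=\partial_i(\chi_QZ)-Z\partial_i\chi_Q$. Apply (10) to the first term and (9) to the second. The sum over $Q$ is at most
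$$C\big(s\|\nabla Z\|_2^2+(s\ell^{-2}+s^{-1}+\ell^{-1})\|Z\|_2^2\big),$$
which proves (8).

**Conclusion.** Apply (3) to $u\mapsto\psi(x,\Phi(u))\,b_A(u)$, and fix a point $u_Q\in\operatorname{supp}\chi_Q$ for each $Q$. The function $\vartheta_A$ is Lipschitz and $\ell\le\delta$. Hence a coefficient can be nonzero only if $\vartheta_A(u_Q)\le C\delta$. By (7), the expected number of such $Q$ meeting $\operatorname{supp}Z$ is at most $C\delta^2\ell^{-d}$.

For such a $Q$, Taylor's formula places $A\Phi(\operatorname{supp}\chi_Q)$ in a box with $k-1$ sides of length $C\ell$ and one side of length $C(\delta\ell+\ell^2)$. This box has volume at most $C\delta\ell^k$. Cauchy–Schwarz, (4) and (8) bound the left side of the lemma by
$$C\sum_{\ell\le\delta}\frac\ell\delta\,(\delta\ell^k)^{1/2}(\delta^2\ell^{-d})^{1/2}\,\|Z\|_2^{1/2}\|\nabla Z\|_2^{1/2}.$$
The sum equals $\sum_{\ell\le\delta}(\delta\ell)^{1/2}\le C\delta$, times the product of norms. ∎

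We will use the following consequence. If $h\in L^2$ is supported in a fixed ball, then
$$\mathbb E_A\|\Phi_\#h\|_A\le C\,\|h\|_{H^{-1}}^{1/2}\|h\|_2^{1/2}.\tag{11}$$
Indeed, put $h_0=(1-\Delta)^{-1}h$. Multiply $h=h_0-\operatorname{div}\nabla h_0$ by a cutoff equal to one on the ball. This gives $h=h_1+\operatorname{div}Z$, with $h_1$ and $Z$ supported in a fixed larger ball, and
$$\|h_1\|_2+\|Z\|_2\le C\|h\|_{H^{-1}},\qquad\|\nabla Z\|_2\le C\|h\|_2.$$
Bound the contribution of $h_1$ by $\|h_1\|_1$. For $\operatorname{div}Z$, apply Lemma 3 with $\delta=1$ and $b_A\equiv1$.

### C.2 Comparing the two distributions

The loss is at most $2L$, so we may assume $w$ is small. Put $\eta=\bar w^{1/(\alpha+1)}$. Let $\mathcal M$ and $\mathcal N$ be the supports of $\mu$ and $\nu$.

**Step 1: the manifolds are close.** For $w\le t\le2L$, let $E_t=\{y:\operatorname{dist}(y,\mathcal M)>t\}$. Take $\sigma=t/(C\sqrt{\log(1/w)})$, with $C$ so large that $\sigma\le1$ and $\mathbb P(\sigma|\xi|>t)\le w^2$. Then
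$$\nu(E_{2t})\le\nu^\sigma(E_t)+w^2\le2\mu^\sigma(E_t)+2d_{\rm H}^2(\mu^\sigma,\nu^\sigma)+w^2\le C\,\frac{w^2\log(1/w)}{t^2}.$$
Integrating against $t\,\mathrm dt$ gives
$$\int\operatorname{dist}(y,\mathcal M)^2\,\mathrm d\nu\le C\bar w^2.\tag{12}$$
The same bound holds with the roles exchanged. The densities are bounded below, so the Hausdorff distance between $\mathcal M$ and $\mathcal N$ is at most $C\bar w^{2/(d+2)}$.

By the reach bound, tangent spaces at nearby points of the two manifolds are then close. The inverse function theorem gives a fixed small $r$ with the following property. In each ball of radius $8r$ centered on $\mathcal M$, both manifolds are graphs over the tangent plane at the center, of functions $F$ and $G$ with bounded $C^\beta$ norms.

Take a smooth partition of unity near $\mathcal M$, with boundedly many pieces, each supported in a ball of radius $r$ centered on $\mathcal M$. It suffices to bound $\mathbb E_A\|\chi\mu-\chi\nu\|_A$ for one piece $\chi$.

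Use coordinates $y=(u,v)$ at its center. Multiply $F$ and $G$ by a common cutoff that equals one on $\{|u|\le2r\}$ and vanishes outside $\{|u|\le3r\}$. Put
$$V=(0,G-F),\qquad\Phi_t(u)=(u,F(u))+tV(u).$$
Then $\chi\mu=(\Phi_0)_\#f$ and $\chi\nu=(\Phi_1)_\#g$. The functions $f,g$ are supported in $\{|u|\le r\}$, and have bounded $C^\alpha$ norms because $\beta\ge\alpha+1$.

On a Lipschitz graph, vertical distance is comparable to distance. So (12) and the density lower bound give $\|V\|_2\le C\bar w$. The $j$th Littlewood–Paley piece of $V$ has $L^2$ norm at most $C\min\{\bar w,2^{-j(\alpha+1)}\}$. Summing, we obtain
$$\|V\|_2\le C\eta^{\alpha+1},\qquad\|\nabla V\|_2\le C\eta^\alpha.\tag{13}$$

**Step 2: changing the density.** For $\zeta_0\in C_c^\infty(\mathbb R^d)$, apply Lemma 2 to $\zeta(u,v)=\chi(u,v)\zeta_0(u)$.

The restriction of $\mu^s+\nu^s$ to $\operatorname{supp}\chi$ has a bounded $u$-density, uniformly in $s$. Indeed, the parts of $\mu$ and $\nu$ inside the chart have bounded $u$-densities, and convolution preserves this. The remaining parts are at a fixed distance from $\operatorname{supp}\chi$, where $\varphi_s$ is uniformly bounded.

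So Lemma 2 applies with $K\le C\|\zeta_0\|_{H^1}$, and $\|f-g\|_{H^{-1}}\le C\bar w$. The Littlewood–Paley pieces of $f-g$ have $L^2$ norm at most $C\min\{2^j\bar w,2^{-j\alpha}\}$. Hence $\|f-g\|_2\le C\eta^\alpha$.

If $\alpha\ge1$, let $\tilde g=g$. Otherwise let $\tilde g$ be the convolution of $g$ with an even, compactly supported mollifier at scale $\eta$. In both cases,
$$\|g-\tilde g\|_2\le C\eta^\alpha,\qquad\|g-\tilde g\|_{H^{-1}}\le C\eta^{\alpha+1},\qquad\|\nabla\tilde g\|_\infty\le C\eta^{(\alpha\wedge1)-1}.$$
By (11),
$$\mathbb E_A\|(\Phi_0)_\#(f-\tilde g)\|_A+\mathbb E_A\|(\Phi_1)_\#(\tilde g-g)\|_A\le C\eta^{\alpha+1/2}.\tag{14}$$

**Step 3: moving the manifold.** It remains to compare $(\Phi_0)_\#\tilde g$ with $(\Phi_1)_\#\tilde g$. Put $Z=\tilde gV$. By (13), $\|Z\|_2\le C\eta^{\alpha+1}$ and $\|\nabla Z\|_2\le C\eta^\alpha$.

Fix $A$ and a smooth admissible $\psi$. Let $\Psi_t=\psi(A\Phi_t,\Phi_t)$ and $J=A\nabla\Phi_t$, and let $\vartheta$ be the smallest singular value of $J$. Since $\beta\ge2$, both $J$ and $\vartheta$ are Lipschitz in $(u,t)$.

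Let $\rho_t=\kappa(\vartheta/\bar w)$, where $\kappa$ is smooth, takes values in $[0,1]$, vanishes on $[0,1]$ and equals one on $[2,\infty)$. By (7), inserting $\rho_t$ into $\int\Psi_t\tilde g$ at $t=0$ and $t=1$ costs at most $C\bar w^2$ on average over $A$. This bound and those below are uniform in $\psi$.

Define $B=\rho_tJ^\top(JJ^\top)^{-1}A$. Then $JBZ=\rho_tAZ$. Also $B=0$ where $\vartheta\le\bar w$, and
$$|B|\le C\vartheta^{-1},\qquad|\nabla B|\le C\vartheta^{-2}\,\mathbf 1\{\vartheta\ge\bar w\}.$$
The chain rule gives
$$\nabla\Psi_t\cdot BZ=\rho_t\nabla_x\psi\cdot AZ+\nabla_y\psi\cdot(\nabla\Phi_t)BZ.$$
This eliminates the uncontrolled derivative $\nabla_x\psi$ from $\partial_t\Psi_t$. After integrating by parts,
$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\int\Psi_t\rho_t\tilde g={}&\int\Psi_t(\partial_t\rho_t)\tilde g+\int\nabla_y\psi\cdot\big(\rho_tZ-(\nabla\Phi_t)BZ\big)\\&-\sum_{i,j}\int\Psi_t(\partial_iB_{ij})Z_j-\sum_{i,j}\int\Psi_tB_{ij}\,\partial_iZ_j.\end{aligned}$$

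We take the supremum over $\psi$ in each term and then average over $A$.

- By (7), the first term is at most $C\bar w^{-1}\cdot\bar w^2$.
- Since $\mathbb E_A\vartheta^{-1}\le C$, the second is at most $C\|Z\|_1\le C\bar w$.
- Since $\mathbb E_A[\vartheta^{-2}\mathbf 1\{\vartheta\ge\bar w\}]\le C\log(1/w)$, the third is at most $C\bar w\log(1/w)$.
- For the fourth, split $B$ smoothly into $\mathcal O(\log(1/w))$ pieces on which $\vartheta\asymp\delta$, with $\delta$ dyadic. Each entry of a piece has the form $C\delta^{-1}b_A$, with $b_A$ as in Lemma 3. Each piece therefore contributes at most $C\eta^{\alpha+1/2}$.

Integrating in $t$ and adding (14), we find
$$\mathbb E_A\|\chi\mu-\chi\nu\|_A\le C\eta^{\alpha+1/2}\log(1/w).$$
Lemma 1 proves the theorem. ∎

## Appendix D. Proof of Theorem 3

Let $\varepsilon=n^{-1/(2\alpha+d)}$. Note that $d\ge2$.

### D.1 The upper bound

We use Lemmas 1 and 2 of [18] with no covariate; see also [20]. Take $\tau=\widetilde\Theta(\varepsilon^{2\alpha+2})$, $T=\Theta(\log n)$ with $T\ge\log n$, and $t_i=2^i\tau$. Choose the network sizes of [18, Theorem 2] with $d_X=0$. Those lemmas give, for $\mu\in\mathcal P$, with probability at least $1-n^{-1}$ and for all blocks $i$,
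$$\int_{t_{i-1}}^{t_i}\mathbb E_{y\sim p_t}|\widehat S(y,t)-\nabla\log p_t(y)|^2\,\mathrm dt=\begin{cases}\widetilde{\mathcal O}\big(n^{-1}t_i^{-d/2}\big),&t_i\ge\varepsilon^2,\\ \widetilde{\mathcal O}\big(\varepsilon^{2\alpha}+\varepsilon^{2\beta}/t_i\big),&t_i<\varepsilon^2.\end{cases}$$
Since $d\ge2$ and $\beta\ge\alpha+1$, both bounds are $\widetilde{\mathcal O}(\varepsilon^{2\alpha+2}/t_i)$.

The initialization error satisfies $\mathrm{KL}(p_T\|\mathcal N(0,I_D))\le Ce^{-2T}\le C\varepsilon^{2\alpha+2}$. Girsanov's theorem and data processing therefore give
$$d_{\rm H}^2(\mu^\sigma,\widehat q_\sigma)\le\mathrm{KL}(\mu^\sigma\|\widehat q_\sigma)=\widetilde{\mathcal O}(\varepsilon^{2\alpha+2}/\sigma^2),\qquad\sigma(\tau)\le\sigma\le1.$$
So criterion (2) is $\widetilde{\mathcal O}(\varepsilon^{\alpha+1})$ at $\mu$, and hence also at $\widehat\mu$. For $\sigma<\sigma(\tau)$, we have $\sigma d_{\rm H}\le\sqrt2\,\sigma(\tau)$. The triangle inequality yields
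$$\mathfrak h(\widehat\mu,\mu)=\widetilde{\mathcal O}(\varepsilon^{\alpha+1}).$$
Apply Theorem 1 if $m\ge2$, and Theorem 2 if $m=1$. The exceptional event contributes at most $2L/n$. This proves (i). ∎

### D.2 The lower bounds

**The family.** Let $\mathcal M_0\subset\mathbb R^{d+1}\subset\mathbb R^D$ be a smooth closed hypersurface in the slab $0\le y_{d+1}\le1$. Choose it to contain the two sheets $[-2,2]^d\times\{0\}$ and $[-2,2]^d\times\{1\}$. Let $P_0$ be its uniform law.

Write $u=(u',u'')\in\mathbb R^k\times\mathbb R^m$. Take $\phi(u)=\phi'(u')\phi''(u'')$, with smooth nonzero factors supported in the open unit cubes, $\int\phi'=0$ and $\int\phi''=1$. On the lower sheet, place $\asymp\varepsilon^{-d}$ disjointly supported copies $\phi_j(u)=\phi((u-u_j)/\varepsilon)$, along a grid in $[-1,1]^d$. For signs $\omega_j$, set
$$P_\omega=P_0+a\sum_j\omega_j\phi_j\,\mathrm du,\qquad a=c_0\varepsilon^\alpha.$$
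For small $c_0$ and large $L$, these laws belong to $\mathcal P$.

Give $\omega$ the uniform prior. The likelihood factors over $j$, so the signs are independent given the data. Let $v_j\le1/2$ be the smaller of the two posterior probabilities of $\omega_j$. Flipping one sign changes the sample law by at most $Cna^2\varepsilon^d=Cc_0^2$ in relative entropy. Pinsker's inequality gives $\mathbb Ev_j\ge1/4$ for small $c_0$.

For data-dependent real numbers $b,b_j$, not all $b_j$ zero, we have
$$\mathbb E\Big[\Big|b+\sum_j\omega_jb_j\Big|\ \Big|\ \text{data}\Big]\ge c\,\frac{\sum_jv_jb_j^2}{(\sum_jb_j^2)^{1/2}}.\tag{15}$$
Indeed, $\omega_j$ is a fair sign with probability $2v_j$ and a constant otherwise. Condition on the set $I$ of fair signs and apply Khintchine's inequality. Then use $(\sum_Ib_j^2)^{1/2}\ge\sum_Ib_j^2/(\sum_jb_j^2)^{1/2}$.

Fix $A$ in a small neighborhood of $A_0=(I_k,0)$. This neighborhood has positive Haar measure, and all constants below are uniform on it. Let $p_0$ be the density of the absolutely continuous part of $A_\#P_0$. Let $p_j$ and $q_j$ be the densities of $A_\#\phi_j$ and $A_\#\phi_j^2$. They are supported in $\mathcal X=[-3/2,3/2]^k$. Put $p_\omega=p_0+a\sum_j\omega_jp_j$. Then
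$$\mathcal L_A(\widehat\mu,P_\omega)\ge\int_{\mathcal X}p_\omega(x)\,W_1\big(\widehat\mu_{A,x},(P_\omega)_{A,x}\big)\,\mathrm dx.$$
By scaling, and because $(A_0)_\#\phi=\phi'\neq0$,
$$|p_j|\le C\varepsilon^m,\qquad\int p_j^2\ge c\,\varepsilon^{2m+k},\qquad\int\sum_jq_j\ge c.$$
For each $x$, at most $C\varepsilon^{-m}$ of the values $p_j(x)$ are nonzero.

**A global test function.** Let $\Sigma(x)=\sum_jp_j(x)^2$. Then $\Sigma\le C\varepsilon^m$ and $\int\Sigma\ge c\varepsilon^m$. Combined with Markov's inequality for $p_0$, this gives a set $E\subset\mathcal X$ of volume at least $c$ on which $\Sigma\ge c\varepsilon^m$ and $p_0\le C$. On $E$, also $p_\omega\le C$.

The function $y_{d+1}$ vanishes on the perturbed sheet. Hence, for almost every $x$,
$$b(x)=p_\omega(x)\int y_{d+1}\,\mathrm d(P_\omega)_{A,x}$$
does not depend on $\omega$. The upper sheet ensures that $b\ge c$ on $\mathcal X$. With $\hat z=\int y_{d+1}\,\mathrm d\widehat\mu_{A,x}$, Kantorovich duality gives
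$$p_\omega W_1\ge|b-\hat z\,p_\omega|=\Big|b-\hat zp_0-\hat z\,a\sum_j\omega_jp_j\Big|.$$
Let $x\in E$. If $\hat z$ is below a small constant, the right side is at least $b/2$. Otherwise we apply (15). In both cases, its posterior mean is at least $ca\sum_jv_jp_j^2/\sqrt\Sigma$.

Averaging over the data gives at least $ca\sqrt\Sigma$. Integrating over $E$ shows that the Bayes risk is at least
$$c\,a\,\varepsilon^{m/2}.\tag{16}$$

**Local test functions.** Extend $\phi_j$ to $\mathbb R^D$ using a cutoff at scale $\varepsilon$ in the normal directions. Every sum $c\varepsilon\sum_j\pm\phi_j$ is then $1$-Lipschitz. With $\hat z_j=\int\phi_j\,\mathrm d\widehat\mu_{A,x}$, we obtain
$$p_\omega W_1\ge c\varepsilon\sum_j\Big|p_\omega\hat z_j-p_\omega\int\phi_j\,\mathrm d(P_\omega)_{A,x}\Big|.$$
The $j$th expression inside the absolute values is affine in $\omega_j$, with slope $a(p_j\hat z_j-q_j)$. The posterior mean of its absolute value is therefore at least $2v_ja\,|q_j-p_j\hat z_j|$.

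Since $\sum_j|\hat z_j|\le C$, the posterior mean of $p_\omega W_1$ is at least $ca\varepsilon\big(\sum_jv_jq_j-C\varepsilon^m\big)$. Average over the data and integrate over $\mathcal X$. For large $n$, the Bayes risk is at least
$$c\,a\,\varepsilon.\tag{17}$$
The prior does not depend on $A$. Averaging (16) and (17) over the neighborhood of $A_0$ gives the bound $c\varepsilon^{\alpha+\gamma}$, which proves (ii).

**A fixed covariate.** The class $\mathcal P$ is rotation invariant, so we may take $A=A_0$. The second term in (iii) is (17).

For the first term, let $\varepsilon'=n^{-1/(2\alpha+k)}$ and $a=c_0(\varepsilon')^\alpha$. Use $\asymp(\varepsilon')^{-k}$ disjointly supported perturbations
$$\phi_j(u)=\phi'\big((u'-u_j')/\varepsilon'\big)\,\phi''(u''),$$
which are aligned with the sections. Again $\mathbb Ev_j\ge1/4$. Now $p_j(x)=\phi'((x-u_j')/\varepsilon')$, so $\Sigma\le C$ and $\int\Sigma\ge c$. The global test function argument gives the lower bound $ca$, which proves (iii). ∎
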